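# On the sublevel sets of the gap functions associated with the strong Fitzpatrick inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gap functions that Elias and Martínez-Legaz derived from their generalized strong Fitzpatrick inequality need not be convex. We ask whether their nonempty strict sublevel sets have at least the topology of convex sets. We consider finite convex kernels that depend only on the norms of their two arguments and vanish exactly at the origin. For each such kernel, we prove that a real Banach space of dimension at least three is a Hilbert space if and only if these sets are contractible for every maximal monotone operator. In reflexive spaces they are always connected, but in the spaces $\ell_1^m$ they realize the homotopy type of every connected finite simplicial complex.

**Keywords:** Gap functions; maximal monotone operators; strong Fitzpatrick inequality; sublevel sets; characterizations of Hilbert spaces

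## 1 Introduction

This note shows that, in dimension at least three, Hilbert spaces can be recognized from the shape of the sets of approximate solutions of maximal monotone inclusions. The sets in question are the strict sublevel sets of the gap functions

$$G_{T,g}(x):=\frac12\inf_{(w,w^*)\in\operatorname{gph}T}g(w-x,w^*),\tag{1}$$

which Elias and Martínez-Legaz [10] associated with the problem $0\in T(x)$. For twisted bigger conjugate kernels $g$, their generalization of the strong Fitzpatrick inequality [15] compares $G_{T,g}$ with the convex gap function of Borwein and Dutta [2]. It is remarked in [10, Section 4] that $G_{T,g}$ is convex whenever $g$ is. That remark, on which the theorems of [10] do not depend, is incorrect, because $\operatorname{gph}T$ need not be convex (Example 2). One is thus led to ask how much of convexity survives.

For the radial kernels of Definition 1, which include $\frac1p\|x\|^p+\frac1q\|x^*\|_*^q$ with $1<p<\infty$, the answer depends on the norm. In a Hilbert space the nonempty strict sublevel sets are contractible. In every other Banach space of dimension at least three, even simple connectedness fails, and it does so for the derivative of a smooth convex function having a minimizer (Theorem 8). In finite dimension at least three, we deduce that the gap functions of all strongly monotone Lipschitz operators are convex up to a homeomorphism, or free of spurious Clarke critical points, exactly when the norm is Euclidean (Corollary 9). Connectedness holds in all reflexive spaces (Theorem 3), and it is the only restriction on the finite homotopy types that occur (Theorem 10).

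Later work on the strong Fitzpatrick inequality [4, 5, 7, 16] sharpens it and extends its scope. To our knowledge, the topology of (1) has not been studied. Our proofs of connectedness and contractibility are resolvent arguments of a familiar kind, in the spirit of Bruck's observation that approximate fixed point sets of nonexpansive maps are path connected; for connectedness in the setting of invex functions, see [14]. The main contributions are the converse in Theorem 8 and Theorem 10. The closest precedent we know for the former is due to Ohta and Sturm [12]. They showed that gradient flows of convex functions on normed spaces need not be contractive, and that contractivity of the heat flow singles out inner products among strongly convex Minkowski norms. Our obstruction is topological, so it excludes every deformation and not only a given flow, and it requires no regularity of the norm. It rests on Kakutani's projection theorem [11].

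Section 2 fixes the notation and collects the general properties of (1). Section 3 contains the characterization of Hilbert spaces. In Section 4 we construct sublevel sets with a prescribed homotopy type.

## 2 Preliminaries

Throughout, $(X,\|\cdot\|)$ is a real Banach space, $(X^*,\|\cdot\|_*)$ is its dual, and $\langle\cdot,\cdot\rangle$ is the pairing on $X\times X^*$. We call $X$ a Hilbert space, or Euclidean in finite dimension, when its given norm comes from an inner product. We write $a_+:=\max\{a,0\}$.

Let $T:X\rightrightarrows X^*$ be maximal monotone. Its Fitzpatrick function

$$F_T(x,x^*):=\langle x,x^*\rangle-\inf_{(w,w^*)\in\operatorname{gph}T}\langle x-w,x^*-w^*\rangle$$

is convex and agrees with the pairing on $\operatorname{gph}T$. By a *sublevel set* of $G_{T,g}$ we always mean a nonempty set of the form

$$L_r(T,g):=\{x\mid 2G_{T,g}(x)<r\}=\{x\mid g(w-x,w^*)<r\text{ for some }(w,w^*)\in\operatorname{gph}T\}.$$

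**Definition 1** *A function $g:X\times X^*\to\mathbb R$ is radial if $g(x,x^*)=\Phi(\|x\|,\|x^*\|_*)$, where $\Phi:[0,\infty)^2\to[0,\infty)$ is convex, is nondecreasing in each variable, and vanishes exactly at the origin.*

We use the same letter $g$ for the functions defined by one $\Phi$ on different spaces. A radial function is convex, coercive, Lipschitz on bounded sets and Tykhonov well-posed. Hence $G_{T,g}$ is nonnegative and vanishes exactly on $T^{-1}(0)$ [10, Theorem 13]. When $x$ ranges over a bounded set, the infimum in (1) can be restricted to a bounded part of the graph, so $G_{T,g}$ is locally Lipschitz.

The basic examples are the functions $g_p(x,x^*):=\frac1p\|x\|^p+\frac1q\|x^*\|_*^q$ of [10, Example 3], with $1<p<\infty$ and $\frac1p+\frac1q=1$. Another is given by $\Phi(a,b)=\max\{a/\delta,b/\varepsilon\}$. In that case $L_1(T,g)$ consists of the points at distance less than $\delta$ from a point where $T$ has a value of norm less than $\varepsilon$.

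**Example 2** Let $X\ne\{0\}$, let $g$ be radial and let $T=\partial\|\cdot\|$. Then $G_{T,g}$ is nonconstant and bounded above by $\frac12\Phi(0,1)$, so it is not convex. Quasiconvexity may fail too. In the Euclidean plane, the subdifferential $T$ of $|x_1|+|x_2|$ gives

$$G_{T,g_2}(x)=\tfrac14\left(\min\{x_1^2,1\}+\min\{x_2^2,1\}\right),$$

which equals $\frac14$ at $(2,0)$ and $(0,2)$, and $\frac12$ at their midpoint.

**Theorem 3** *Let $X$ be reflexive and $T:X\rightrightarrows X^*$ be maximal monotone.*

*(i) If $V\subset X^*$ is open and convex, then $\operatorname{gph}T\cap(X\times V)$ is path connected or empty.*

*(ii) If $g:X\times X^*\to\mathbb R$ is convex and continuous, then the sublevel sets of $G_{T,g}$ are open and path connected.*

**Proof.** (i) After renorming, we may assume that $X$ and $X^*$ are locally uniformly convex [9], so that the duality map $J$ is single-valued and continuous. Let $(a_t,a_t^*)$, $0\le t\le1$, be the segment joining two points of the set under consideration, and put $\beta:=\langle a_1-a_0,a_1^*-a_0^*\rangle$. Given $\lambda>0$, Rockafellar's surjectivity theorem [13] provides $u_t\in X$ such that

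$$(a_t+u_t,\ a_t^*-\lambda Ju_t)\in\operatorname{gph}T.\tag{2}$$

By the definition and the convexity of $F_T$,

$$\lambda\|u_t\|^2\le F_T(a_t,a_t^*)-\langle a_t,a_t^*\rangle\le t(1-t)\beta.$$

Thus $u_0=u_1=0$ and $\|\lambda Ju_t\|_*\le\sqrt{\lambda\beta}$, so the points (2) lie in $X\times V$ for small $\lambda$. Fix such a $\lambda$. Since the $u_t$ are bounded, the monotonicity of $T$ gives $\langle u_s-u_t,Ju_s-Ju_t\rangle=O(|s-t|)$. The subgradient inequality for $\frac12\|\cdot\|^2$ gives

$$\|u_s\|^2+\|u_t\|^2-\tfrac12\|u_s+u_t\|^2\le\langle u_s-u_t,Ju_s-Ju_t\rangle.$$

By local uniform convexity, $u_s\to u_t$ as $s\to t$. Hence (2) is a continuous path.

(ii) The set $L:=L_r(T,g)$ is clearly open. Let $V$ be the projection of the open convex set $\{g<r\}$ onto $X^*$. For each $(w,w^*)\in\operatorname{gph}T\cap(X\times V)$, the set $\{x\mid g(w-x,w^*)<r\}$ is nonempty and convex, so it lies in one component of $L$. By continuity of $g$, this component is a locally constant function of $(w,w^*)$, and by (i) it is constant. These convex sets cover $L$. Hence $L$ is connected and, being open, path connected. ■

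The next two lemmas will be used in our constructions.

**Lemma 4** *Let $g$ be radial and $S$ be a maximal monotone operator on a finite dimensional normed space $E$.*

*(i) There are strongly monotone Lipschitz maps $S_k:E\to E^*$ such that $G_{S_k,g}\to G_{S,g}$ uniformly on compact sets. If $S$ is a subdifferential, they can be taken to be derivatives of convex functions.*

*(ii) Let $Q:X\to E$ be linear and map the open unit ball onto the open unit ball. Then $T:=Q^*SQ$ is maximal monotone, and $L_r(T,g)$ is homotopy equivalent to $L_r(S,g)$ for every $r$.*

**Proof.** (i) Identify $E$ with $E^*$ through an auxiliary inner product. Let $S_k$ be the sum of $I/k$ and the Yosida approximation of $S$ with parameter $1/k$. It is the derivative of a convex function if $S$ is a subdifferential. Its graph is the image of $\operatorname{gph}S$ under the linear map

$$(w,w^*)\mapsto\left(w+\tfrac1kw^*,\ w^*+\tfrac1k\left(w+\tfrac1kw^*\right)\right),$$

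and these maps converge to the identity. For $x$ in a compact set, all the infima involved can be restricted to one bounded set, near which $g$ is Lipschitz. The convergence follows.

(ii) Under a linear isomorphism $X\cong E\times\ker Q$, the operator $T$ becomes the product of $S$ and the zero operator, so it is maximal monotone. The map $Q^*$ is an isometry, and $\inf\{\|w-x\|\mid Qw=v\}=\|v-Qx\|$. Hence $G_{T,g}=G_{S,g}\circ Q$, and $L_r(T,g)$ is homeomorphic to $L_r(S,g)\times\ker Q$. ■

**Lemma 5** *Let $\Phi$ be as in Definition 1 and let $\rho,\gamma>0$. There exist $\sigma,r>0$ such that, for all $a,b\ge0$:*

*(i) if $a/\rho+(b-1)_+/\gamma<1$, then $\Phi(\sigma a,b)<r$;*

*(ii) if $\Phi(\sigma a,b)<r$, then $b<1+\gamma$ and $a<\rho\left(1+(1-b)_+/\gamma\right)$.*

**Proof.** Put $r:=\Phi(0,1+\gamma)$. Since $\Phi(0,1)<r$ and $\Phi$ is continuous and coercive, we can choose $\sigma>0$ with $\Phi(\sigma\rho,1)=r$. In (i), the point $(a,\max\{b,1\})$ is a convex combination of $(\rho,1)$, $(0,1+\gamma)$ and $(0,1)$, with positive weight on the last one. This proves (i).

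In (ii), the monotonicity of $\Phi$ gives $b<1+\gamma$, and also $a<\rho$ if $b\ge1$. If $b<1$, put $\lambda:=\gamma/(1+\gamma-b)$. Then $(\lambda a,1)=\lambda(a,b)+(1-\lambda)(0,1+\gamma)$, so $\Phi(\sigma\lambda a,1)<r$ and $\lambda a<\rho$. ■

Once $\rho$ and $\gamma$ have been chosen, we put $g^\sigma(x,x^*):=g(\sigma x,x^*)$ and $W(S):=L_r(S,g^\sigma)$. A pair $(w,w^*)\in\operatorname{gph}S$ with $g^\sigma(w-x,w^*)<r$ will be called a *witness* for $x$. Lemma 5 is applied to it with $a=\|w-x\|$ and $b=\|w^*\|_*$. Replacing $g$ by $g^\sigma$ is harmless, since

$$G_{S(\cdot/\sigma),g}(\sigma x)=G_{S,g^\sigma}(x).\tag{3}$$

## 3 Main result

Kakutani's theorem [11] states that a three-dimensional normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one. We need the following consequence.

**Lemma 6** *Let $E$ be a non-Euclidean normed space with $3\le\dim E<\infty$. There exist a two-dimensional subspace $Y$, a unit vector $e$ and a constant $K\ge3$ with the following properties:*

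*(a) $\|e+y\|>1$ for all $y\in Y\setminus\{0\}$.*

*(b) There are unit vectors $y_+,y_-\in Y$, with $\theta:=\|y_+-y_-\|$ positive and arbitrarily small, and unit functionals $y_+^*,y_-^*\in E^*$, such that*

$$\mu:=\tfrac14\langle e,y_+^*-y_-^*\rangle>0,\qquad\langle y_\pm,y_\pm^*\rangle=1,\qquad\langle y_\pm,y_\mp^*\rangle\ge1-K\mu\theta.$$

**Proof.** The parallelogram law fails in some three-dimensional subspace. By the Hahn–Banach theorem, we may therefore assume that $\dim E=3$.

By compactness, the unit functionals whose kernel is the range of a projection of norm one form a closed set. By Kakutani's theorem this set is not the whole sphere, so we can choose a unit functional $\xi$ outside it at which $\|\cdot\|_*$ is differentiable. Let $Y:=\ker\xi$, and let $e$ be the unique point of the unit ball with $\langle e,\xi\rangle=1$. Then (a) holds.

The projection onto $Y$ along $e$ has norm greater than one. Hence $\|u+se\|<1$ for some unit vector $u\in Y$ and some $s\in\mathbb R$. Let $u^*$ be a unit functional with $\langle u,u^*\rangle=1$. Then $1+s\langle e,u^*\rangle<1$, so $\langle e,u^*\rangle\ne0$. Let $\Lambda$ be the length of the unit circle of $Y^*$, and choose $K\ge3$ with $K|\langle e,u^*\rangle|>2\Lambda$.

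Take an arbitrarily fine partition $u_0=u,u_1,\dots,u_N=-u$ of one half of the unit circle of $Y$. Choose unit functionals $u_j^*\in E^*$ with $\langle u_j,u_j^*\rangle=1$, $u_0^*=u^*$ and $u_N^*=-u^*$. Put $\Delta_j:=u_j^*-u_{j-1}^*$. The outer normals of a plane convex curve turn monotonically, so the restrictions $u_j^*|_Y$ occur in order along one half of the unit circle of $Y^*$. Therefore

$$\sum_j\|\Delta_j|_Y\|\le\Lambda<\frac K2|\langle e,u^*\rangle|\le\frac K4\sum_j|\langle e,\Delta_j\rangle|.$$

Thus $\|\Delta_j|_Y\|<\frac K4|\langle e,\Delta_j\rangle|$ for some $j$. Label $(u_{j-1},u_{j-1}^*)$ and $(u_j,u_j^*)$ as $(y_\pm,y_\pm^*)$ in such a way that $\mu>0$. Then

$$(1-\langle y_+,y_-^*\rangle)+(1-\langle y_-,y_+^*\rangle)=\langle y_+-y_-,y_+^*-y_-^*\rangle\le K\mu\theta.$$

Both terms on the left are nonnegative, which gives (b). ■

We now build a convex function with two long narrow valleys, descending from $e$ and $-e$ in the directions $-y_+$ and $-y_-$. A suitable sublevel set of the gap function surrounds each valley with a tube. The tubes overlap at the top, separate further down, and are joined again below because of Theorem 3.

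**Proposition 7** *Let $E$ be a non-Euclidean normed space with $3\le\dim E<\infty$, and let $g$ be radial. There is a strongly convex function $h:E\to\mathbb R$ with Lipschitz derivative such that some sublevel set of $G_{h',g}$ is not simply connected.*

**Proof.** *Step 1: the constants.* Take $Y,e,K$ from Lemma 6. By (a), compactness and convexity, there is $\varepsilon\in(0,1)$ such that

$$\|2e+y\|\ge2+4\varepsilon\quad\text{for all }y\in Y\text{ with }\|y\|\ge\frac1{9K}.\tag{4}$$

Put $\rho:=1+\varepsilon$ and $\kappa:=\rho\left(1+(K+1)/\varepsilon\right)$. Choose $y_\pm,y_\pm^*$ as in (b), with $\theta$ so small that

$$\frac1{6K\theta}\ge4\kappa+1.\tag{5}$$

In particular $\theta<1$. Put $\gamma:=\varepsilon\mu\theta$ and $t_0:=1/(2K\theta)$, and apply Lemma 5 to $\rho$ and $\gamma$.

The vectors $e,y_+,y_-$ are linearly independent. Define a linear functional $\tau$ on their span by $\tau(e)=0$ and $\tau(y_\pm)=-1$. Every point of the line through $y_+$ and $y_-$ has norm at least $\frac12$, so $|\tau(y)|\le2\|y\|$ on $Y$. By (a), $\|y\|\le2\|se+y\|$ for $y\in Y$ and $s\in\mathbb R$. Hence $\tau$ extends to $E$ with $\|\tau\|_*\le4$.

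Let $p_\pm(t):=\pm e-ty_\pm$, so that $\tau(p_\pm(t))=t$, and let $\ell$ be the line $p_+(\mathbb R)$. We have $p_+(t')-p_-(t)=2e+y$ with $y=ty_--t'y_+$. Since $t'-t=\tau(y)$, we get $t\theta\le\|y\|+|t'-t|\le3\|y\|$. By (4),

$$\operatorname{dist}(p_-(t),\ell)\ge2+4\varepsilon\quad\text{for all }t\ge\frac1{3K\theta}.\tag{6}$$

*Step 2: the operator.* Put $d_\pm(x):=\|x-p_\pm(\tau(x))\|$, and consider the convex functions

$$f_\pm:=y_\pm^*+\mu\,(d_\pm-\varepsilon\theta\tau)_+,\qquad f_0:=\frac{y_+^*+y_-^*}2+\mu\left(\frac{d_++d_-}2+1-K\theta\tau\right).$$

Let $f:=\max\{f_+,f_-,f_0\}$, $S:=\partial f$ and $C_\pm:=\{d_\pm\le\varepsilon\theta\tau\}$. We claim the following.

(A) $y_\pm^*\in S(\pm e)$.

(B) $\|w^*\|_*\ge1-(K+1)\mu\theta$ for all $(w,w^*)\in\operatorname{gph}S$.

(C) If $(w,w^*)\in\operatorname{gph}S$ and $K\theta\tau(w)<1$, then $\|w^*\|_*\ge1$. If moreover $w\notin C_+\cup C_-$, then $\|w^*\|_*\ge1+\gamma$.

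At $e$ we have $\tau=0$, $d_+=0$ and $d_-=2$. Hence $f_+(e)=f_0(e)=\langle e,y_+^*\rangle$ and $f_-(e)=\langle e,y_+^*\rangle-2\mu$. Thus the minorant $y_+^*$ of $f$ is exact at $e$. The same argument applies at $-e$, which proves (A).

The function $d_\pm$ is invariant under translations along $y_\pm$, and it changes at rate at most $\theta$ along $y_\mp$. Consequently, the value at $y_+$ of a subgradient is

- at least $1$ for $f_+$, and equal to $1+\gamma$ at points outside $C_+$;
- at least $1-K\mu\theta-\mu\theta$ for $f_-$;
- at least $1-\frac12K\mu\theta-\frac12\mu\theta+K\mu\theta\ge1+\gamma$ for $f_0$.

The same estimates hold with the signs interchanged. A subgradient of $f$ is a convex combination of subgradients of the functions attaining the maximum, so (B) follows. On the half-space $\{K\theta\tau<1\}$,

$$f_0-\tfrac12(f_++f_-)\ge\mu\left(1-K\theta\tau-\varepsilon\theta(-\tau)_+\right)>0.$$

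At each of its points, therefore, one of $f_+,f_-$ does not attain the maximum. Evaluating $w^*$ at $y_+$ if that function is $f_-$, and at $y_-$ otherwise, we obtain (C).

*Step 3: a set missed by $W(S)$.* Let

$$Z:=\{t_0\le\tau\le t_0+1\},\qquad\Sigma:=\{x\in Z\mid\operatorname{dist}(x,\ell)=1+2\varepsilon\}.$$

The set $\Sigma$ is compact. Suppose that $x\in Z$ has a witness $(w,w^*)$. By (B) and Lemma 5(ii), $\|w-x\|<\kappa$. By (5), the number $t:=\tau(w)$ then lies between $1/(3K\theta)$ and $2/(3K\theta)$. Now (C) and Lemma 5(ii) give $\|w-x\|<1+\varepsilon$ and $w\in C_+\cup C_-$. Since $\varepsilon\theta t<\varepsilon$, one of the two points $p_\pm(t)$ is at distance less than $1+2\varepsilon$ from $x$.

If that point is $p_+(t)$, then $\operatorname{dist}(x,\ell)<1+2\varepsilon$. If it is $p_-(t)$, then $\operatorname{dist}(x,\ell)>1+2\varepsilon$ by (6). Hence

$$W(S)\cap\Sigma=\emptyset.\tag{7}$$

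*Step 4: a loop in $W(S)$.* Define $\Theta:E\setminus\Sigma\to\mathbb R/\mathbb Z$ by

$$\Theta(x):=\begin{cases}\tau(x)-t_0&\text{if }x\in Z\text{ and }\operatorname{dist}(x,\ell)<1+2\varepsilon,\\0&\text{otherwise.}\end{cases}$$

This map is continuous, because $\tau-t_0$ is an integer on the boundary of $Z$.

Let $D$ be the set of points at which $S$ has a value of norm less than $1+\gamma$. By (A) and Theorem 3(i), there is a path in $D$ from $e$ to $-e$. By (A) and Lemma 5(i), both $D$ and the segment $[-e,e]$ lie in $W(S)$. Let $\Gamma$ be the loop formed by the path followed by the segment.

By (C), the set $D$ is covered by the closed sets

$$D_1:=C_+\cap\{\tau\le t_0+1\},\qquad D_2:=C_-\cup\{\tau\ge t_0+1\}.$$

A point $w\in C_\pm$ with $\tau(w)\le t_0+1$ lies within $\varepsilon$ of $p_\pm(\tau(w))$. Since $\|p_+(t)-p_-(t)\|\ge2$ by (a), it follows that $D_1\cap D_2\subset\{\tau=t_0+1\}$. So the real function equal to $(\tau-t_0)_+$ on $D_1$ and to $1$ on $D_2$ is well defined and continuous.

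Points of $C_+\cap Z$ are within $\varepsilon$ of $\ell$, while those of $C_-\cap Z$ are at distance at least $2+3\varepsilon$ from $\ell$, by (6). Hence this function is a lift of $\Theta$ on $D$. Its values at $e$ and $-e$ are $0$ and $1$, and $\Theta$ is constant on $[-e,e]$. Thus $\Theta\circ\Gamma$ has degree one, and $\Gamma$ is not null-homotopic in $E\setminus\Sigma$.

*Step 5: regularization.* By compactness and (7),

$$\max_\Gamma G_{S,g^\sigma}<\frac r2\le\min_\Sigma G_{S,g^\sigma}.$$

Let $S_k$ be given by Lemma 4(i) for $S$ and $g^\sigma$. For large $k$, some sublevel set of $G_{S_k,g^\sigma}$ contains $\Gamma$ and misses $\Sigma$, so it is not simply connected. In view of (3), it suffices to take $h$ with $h'=S_k(\cdot/\sigma)$. ■

**Theorem 8** *Let $X$ be a real Banach space of dimension at least three and let $g$ be radial. The following statements are equivalent:*

*(i) $X$ is a Hilbert space.*

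*(ii) For every maximal monotone $T:X\rightrightarrows X^*$, the sublevel sets of $G_{T,g}$ are contractible.*

*(iii) For every convex function $h:X\to\mathbb R$ that has a Lipschitz derivative and attains its minimum, the sublevel sets of $G_{h',g}$ are simply connected.*

**Proof.** (i) ⇒ (ii). Let $R_\lambda:=(I+\lambda T)^{-1}$ for $\lambda>0$, and let $R_0$ be the projection onto the closed convex set $\overline{\operatorname{dom}T}$. We recall from [3, Chapter II] that these maps are nonexpansive, that $(\lambda,x)\mapsto R_\lambda x$ is continuous on $[0,\infty)\times X$, and that $\|w-R_\lambda w\|\le\lambda\|w^*\|$ for $(w,w^*)\in\operatorname{gph}T$.

Let $L:=L_r(T,g)$ be nonempty. Take $x\in L$ and $(w,w^*)\in\operatorname{gph}T$ with $g(w-x,w^*)<r$. Since $\|w-R_0x\|\le\|w-x\|$, the segment $[x,R_0x]$ lies in $L$. For $\lambda>0$, the pair $\left(R_\lambda w,(w-R_\lambda w)/\lambda\right)\in\operatorname{gph}T$ shows that $R_\lambda x\in L$.

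As $L\neq\emptyset$, there are $(w_0,w_0^*)\in\operatorname{gph}T$ and $\delta>0$ with $\Phi(0,\|w_0^*\|+\delta)<r$. For $x\in X$, put $\lambda(x):=1+2\|x-w_0\|/\delta$ and $H(x):=R_{\lambda(x)}x$. The element $(x-H(x))/\lambda(x)$ of $T(H(x))$ has norm at most

$$\frac{2\|x-w_0\|}{\lambda(x)}+\|w_0^*\|\le\delta+\|w_0^*\|.$$

Therefore $H$ maps the whole of $X$ continuously into $L$. Within $L$, the identity is homotopic to $R_0$ along segments, then to $H$ through $R_{t\lambda(x)}x$, and finally to a constant through $H((1-t)x)$.

(ii) ⇒ (iii) is clear.

(iii) ⇒ (i). If $X$ is not a Hilbert space, neither is $X^*$. Then $X^*$ has a non-Euclidean three-dimensional subspace $F$. The quotient $E$ of $X$ by the annihilator of $F$ has dual $F$, so it is three-dimensional and non-Euclidean. Let $Q:X\to E$ be the quotient map and take $h$ from Proposition 7. The convex function $h\circ Q$ attains its minimum and has the Lipschitz derivative $Q^*h'Q$. By Lemma 4(ii), it violates (iii). ■

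Recall that $x$ is a Clarke critical point of a locally Lipschitz function if the Clarke subdifferential at $x$ contains $0$.

**Corollary 9** *Let $3\le\dim X<\infty$ and let $g$ be radial. The following statements are equivalent:*

*(i) $X$ is Euclidean.*

*(ii) For every strongly monotone Lipschitz $T:X\to X^*$, there is a homeomorphism $\Psi$ of $X$ such that $G_{T,g}\circ\Psi$ is convex.*

*(iii) For every such $T$, the zero of $T$ is the only Clarke critical point of $G_{T,g}$.*

**Proof.** We may assume that the zero of $T$ is the origin. Write $G:=G_{T,g}$, and let $m>0$ be a modulus of strong monotonicity. Since $\|T(w)\|_*\ge m\|w\|$, the function $G$ is coercive, and $G(x_k)\to0$ if and only if $x_k\to0$.

Assume (i), and let $(\varphi_t)_{t\in\mathbb R}$ be the flow of $\dot x=-T(x)$. For $t\ge0$ we have $\|\varphi_tx-\varphi_tw\|\le e^{-mt}\|x-w\|$, and hence $\|T(\varphi_tw)\|\le e^{-mt}\|T(w)\|$. Since $\Phi(\lambda a,\lambda b)\le\lambda\Phi(a,b)$ for $0\le\lambda\le1$, we obtain

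$$G(\varphi_tx)\le e^{-mt}G(x)\quad\text{for all }t\ge0.\tag{8}$$

Along each nonzero orbit, both $G$ and $\|\cdot\|^2$ thus decrease continuously and strictly from $+\infty$ to $0$. Let $\Psi(0):=0$, and for $x\ne0$ let $\Psi(x)$ be the point of the orbit of $x$ at which $G$ equals $\|x\|^2$. This defines a bijection. By strict monotonicity, the time needed to reach a positive level of either function depends continuously on the level and on the initial point. So $\Psi$ and $\Psi^{-1}$ are continuous away from the origin. They are continuous at the origin by the first paragraph. Since $G\circ\Psi=\|\cdot\|^2$, (ii) holds.

By (8), $\langle T(x),G'(x)\rangle\ge mG(x)$ wherever $G$ is differentiable. This inequality passes to limits and convex combinations of derivatives, that is, to all Clarke subgradients. Hence (iii) holds.

Conversely, by Proposition 7 it suffices to show that each of (ii) and (iii) makes the sublevel sets of $G$ simply connected. This is clear for (ii). Assume (iii). A loop in a sublevel set $L$ lies in some set $\{G\le b\}\subset L$ with $b>0$. For small $a\in(0,b)$, the set $\{G\le a\}$ lies in a ball contained in $L$. The compact set $\{a\le G\le b\}$ contains no critical point. By the deformation lemma for locally Lipschitz functions [6], the loop can therefore be deformed within $\{G\le b\}$ into $\{G\le a\}$, and then contracted in the ball. ■

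**Remark:** The restriction on the dimension in Theorem 8 cannot be dropped. Let $X$ be a smooth, strictly convex Radon plane, so that $\langle x,Jy\rangle$ and $\langle y,Jx\rangle$ always have the same sign. Non-Euclidean examples are obtained by using the $\ell_p$ norm on two opposite quadrants and the $\ell_q$ norm on the other two [8]. We show that statement (ii) of Theorem 8 holds for $g=g_2$.

Otherwise some sublevel set, which is open and connected, contains a Jordan curve enclosing a point outside the set. By Lemma 4(i), there is then a strongly monotone Lipschitz $T$ for which $G_{T,g_2}$ has a positive local maximum, at $x$ say. Let $w$ attain the infimum in (1), and put $\eta:=J^{-1}T(w)$. If $\eta=0$, the optimality of $w$ gives $w=x$ and $G_{T,g_2}(x)=0$. So $\eta\ne0$.

By strong monotonicity, $\frac12\|T(w-t\eta)\|_*^2$ decreases at a positive rate at $t=0$. Optimality therefore gives $\langle\eta,J(x-w)\rangle>0$. Hence $\langle x-w,T(x)\rangle\ge\langle x-w,T(w)\rangle>0$, and so $\langle J^{-1}T(x),J(x-w)\rangle>0$. This holds for every minimizer $w$. By Danskin's formula, $G_{T,g_2}$ has a positive derivative at $x$ in the direction $J^{-1}T(x)$, a contradiction. □

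## 4 Sublevel sets with a prescribed homotopy type

We finally show that the loop of Proposition 7 can be replaced by any connected finite complex, if the norm may be chosen. We use the nerve theorem (see [1]): in finite dimension, a finite union of nonempty convex sets, all open or all compact, is homotopy equivalent to the nerve of the family. The nerve is the simplicial complex of the subfamilies having a common point.

**Theorem 10** *Let $g$ be radial and $P$ be a connected finite simplicial complex. There exist $m\in\mathbb N$ and a maximal monotone operator $T$ on $\ell_1^m$, with $T^{-1}(0)\ne\emptyset$, such that some sublevel set of $G_{T,g}$ is homotopy equivalent to $P$.*

**Proof.** Every finite dimensional space with a polyhedral unit ball is a quotient of some $\ell_1^m$. By Lemma 4(ii) and (3), it suffices to find a maximal monotone operator $S$ on such a space, having a zero, for which $W(S)$ is homotopy equivalent to $P$.

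*Step 1: a cubical model.* Replacing a point by a segment if necessary, we may assume that $P$ has $n\ge2$ vertices. Realize it in the standard simplex of $\mathbb R^n$ and project it radially onto $\{\max_ix_i=2\}$. This identifies $P$ with a union of faces of $[0,2]^n$.

Subdivide these faces into unit cubes, and choose a walk $e_1,\dots,e_N$ along their edges that visits all their vertices. Put $I_0:=(-\infty,0]$ and $I_j:=[j-1,j]$ for $1\le j\le N$. Let $c:(-\infty,N]\to P$ be the continuous parametrization of the walk that is constant on $I_0$ and maps $I_j$ affinely onto $e_j$.

Let $B:=[-\frac12,\frac12]^n$. The sets $e_j+B$ have union $P+B$. A family of faces $F$ of $[0,2]^n$ has a common point if and only if the sets $F+B$ do. By the nerve theorem, $P$, $P+B$ and the nerve $\mathcal N$ of $(e_j+B)_{j=1}^N$ are homotopy equivalent.

For $x\in\mathbb R^n$, let $\hat x$ be obtained by replacing each noninteger coordinate $x_i$ with $\lfloor x_i\rfloor+\frac12$. If $F$ is an integer point or one of the edges $e_j$, then, coordinate by coordinate,

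$$\operatorname{dist}_\infty(x,F)<1\ \Longrightarrow\ \hat x\in F+B.\tag{9}$$

*Step 2: the operator.* Put $M:=100N$, $\delta:=1/(16N)$ and $\varepsilon:=\delta/N$. Apply Lemma 5 with $\rho:=\frac34$ and $\gamma:=\varepsilon/16$. Give $E:=\mathbb R^n\times\mathbb R\times\mathbb R$ the polyhedral norm

$$\|(x,s,t)\|:=\max\{|x|_\infty,M|s|\}+\delta|t|,$$

whose dual norm is $\max\{|x^*|_1+|s^*|/M,\ |t^*|/\delta\}$. On the slab $\{0\le t\le N\}$, define

$$A(x,s,t):=(0,M,0)+\varepsilon\,\big(x-c(\min\{s,t\}),\ s,\ t\big).$$

The map $(s,t)\mapsto c(\min\{s,t\})$ is $1$-Lipschitz for the Euclidean norms, so $A$ is continuous and monotone. Hence the sum $S$ of $A$ and the normal cone operator of the slab is maximal monotone [13]. It has the zero $(c(0),-M/\varepsilon,0)$. We have

$$\|A(x,s,t)\|_*=\max\left\{\varepsilon\,|x-c(\min\{s,t\})|_1+\left|1+\frac{\varepsilon s}M\right|,\ \frac tN\right\}.\tag{10}$$

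Adding a normal vector does not decrease this norm, so it is enough to consider witnesses of the form $(w,A(w))$.

The strip $\mathbb R\times[0,N]$ is covered by the convex sets

$$U_j:=\{(s,t)\mid t\in I_j,\ s\ge t\}\quad(1\le j\le N),$$

$$V_j:=\{(s,t)\mid s\in I_j,\ s_+\le t\le N\}\quad(0\le j\le N).$$

If $\Pi$ is one of them, let $\widetilde\Pi$ be the set of points having a witness $(w,A(w))$ with $w\in\mathbb R^n\times\Pi$. Since $A$ is affine on $\mathbb R^n\times\Pi$, the set $\widetilde\Pi$ is open and convex. The union of these sets is $W(S)$.

*Step 3: two estimates.* We claim the following.

(D) If $(s,t')\in\Pi$, $0\le s\le N$ and $x\in c(\min\{s,t'\})+B$, then $(x,s,0)\in\widetilde\Pi$.

(E) Let $(x,s,t)\in\widetilde\Pi$, and assume that $\Pi\ne V_0$ or $s>-1/M$. Then some $(s',t')\in\Pi$ satisfies $|s-s'|<1/M$ and $|x-c(\min\{s',t'\})|_\infty<\frac78$.

For (D), take $w:=(c(\min\{s,t'\}),s,t')$. In the notation of Lemma 5, $a\le\frac9{16}$ and $b\le1+\varepsilon N/M$. Hence $a/\rho+(b-1)_+/\gamma\le\frac34+\frac{16}{100}<1$.

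For (E), take a witness with $w=(x',s',t')$ and put $\nu:=M(-s')_+$. By (10) and Lemma 5(ii),

$$|x'-c(\min\{s',t'\})|_1<\frac1{16}+\frac{\nu}{M^2},\qquad a<\frac34+\frac{12\nu}{M^2}.$$

If $\Pi\ne V_0$, then $\nu=0$. Otherwise $s>-1/M$ and $M|s-s'|\le a$ give $\nu\le a+1$, whence $\nu<2$. In both cases the two right-hand sides add up to less than $\frac78$, which proves (E).

*Step 4: the nerve.* If $x$ belongs to several sets $e_j+B$, then $(x,N,0)$ belongs to the corresponding sets $\widetilde U_j$, by (D). Conversely, if $(x,s,t)$ belongs to several sets $\widetilde U_j$, then $\hat x$ belongs to the corresponding sets $e_j+B$, by (E) and (9). So the nerve of $(\widetilde U_j)_{j=1}^N$ is $\mathcal N$.

Now let $\mathcal F$ be a family of sets $\widetilde\Pi$ that contains $\widetilde V_j$ and has a common point $(x,s,t)$. We show that it still has a common point after adding $\widetilde U_{\max\{j,1\}}$. If $\mathcal F=\{\widetilde V_0\}$, the point $(c(0),0,0)$ will do. Otherwise (E), applied to a member other than $\widetilde V_0$, gives $s>-1/M$, so (E) applies to every member.

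We claim that there is an integer $k\in[0,N]$ such that

$$\hat x\in c(k)+B,\qquad k\in I_i\ \text{ whenever }\widetilde V_i\in\mathcal F,\qquad i\le k+1\ \text{ whenever }\widetilde U_i\in\mathcal F.\tag{11}$$

Suppose first that $|s-k|<1/M$ for some integer $k$. All the numbers $s'$ given by (E) are then within $2/M$ of $k$. This yields $0\le k\le N$ and the last two conditions. Applying (E) to $\widetilde V_j$ gives $|x-c(k)|_\infty<\frac78+\frac2M<1$, so the first condition follows from (9).

If there is no such integer, then $j\ge1$, and $s$ and all the numbers $s'$ lie in $(j-1,j)$. Hence $\widetilde V_j$ is the only set $\widetilde V_i$ in $\mathcal F$, and $i\le j$ whenever $\widetilde U_i\in\mathcal F$. By (E) and (9),

$$\hat x\in e_j+B=(c(j-1)+B)\cup(c(j)+B),$$

so $k=j-1$ or $k=j$ satisfies (11).

By (D) with $t'=k$, the point $(\hat x,k,0)$ lies in every $\widetilde V_i$ and every $\widetilde U_i$ with $k\in I_i$. These include $\widetilde U_{\max\{j,1\}}$. The remaining members of $\mathcal F$ are sets $\widetilde U_i$ with $i\le k$. They contain this point by (D), because $\hat x\in e_i+B$.

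We have shown that, in the nerve of the whole cover, the link of each vertex $\widetilde V_j$ is a cone with apex $\widetilde U_{\max\{j,1\}}$. This remains true when other vertices $\widetilde V_i$ are deleted. Deleting a vertex whose link is a cone preserves the homotopy type, so we may delete all the $\widetilde V_j$ in turn. What is left is $\mathcal N$. Hence $W(S)$ is homotopy equivalent to $P$. ■
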